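# Minimax Linear Estimation of the Retargeted Mean beyond Hilbert and Donsker Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimax linear estimator of a retargeted mean weights the units whose outcomes are observed so that they match a target sample on every function in a class $\mathcal F$. Hirshberg, Maleki, and Zubizarreta proved that it is semiparametrically efficient when $\mathcal F$ is the unit ball of a sufficiently smooth reproducing kernel Hilbert space. We prove efficiency for every bounded absolutely convex class whose fat-shattering dimension at scale $t$ is $o(t^{-2})$. The class need not be a Hilbert ball or even a Donsker class. The covariate distribution is arbitrary, and the inverse probability weights need only a moment of order greater than two. The condition on $\mathcal F$ is sharp. When it holds, a suitably tuned minimax linear estimator meets the efficiency bound uniformly over designs at every noise level. When it fails, no estimator does. In the same way, dimension $O(t^{-2})$ is necessary and sufficient for uniform root-$n$ consistency.

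**Keywords:** causal inference, covariate balance, fat-shattering dimension, minimax estimation, semiparametric efficiency.

## 1 Introduction

Many causal questions ask how one group would have fared under a treatment given to another. Suppose each unit has covariates $X_i$, a categorical treatment $W_i$, and an outcome $Y_i=Y_i^{(W_i)}$. Let $Z_i=1\{W_i=0\}$ mark the units that received the treatment of interest, and let a known indicator $T_i=T(X_i,W_i)$ mark the target group. Taking $T_i=1$ gives the problem of a mean with missing outcomes. Taking $T_i=1\{W_i=1\}$ gives the counterfactual part of the treatment effect on the treated. Identification rests on two standard conditions.

**Assumption 1 (Overlap).** The law of $X$ given $T=1$ is absolutely continuous with respect to the law $P_Z$ of $X$ given $Z=1$.

**Assumption 2 (Unconfoundedness).** $E[Y^{(0)}\mid X,Z=1]=E[Y^{(0)}\mid X,T=1]$.

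Write $m(x)=E[Y\mid X=x,Z=1]$ and $p_T=ET$. The retargeted mean $E[Y^{(0)}\mid T=1]$ is then $\psi^c=\psi/p_T$, where $\psi=E[Tm(X)]$. The inverse probability weights are

$$
\Gamma_i=Z_i\,g(X_i),\qquad g(x)=\frac{P(T=1\mid X=x)}{P(Z=1\mid X=x)},
$$

with $0/0=0$. They satisfy $E[\Gamma\mid X]=E[T\mid X]$.

Let $P_n$ denote the average over the $n$ units. Given an absolutely convex class $\mathcal F$ and a number $\sigma>0$, the minimax linear estimator is $\hat\psi_{ML}=P_n\hat\gamma Y$, where

$$
\hat\gamma=\arg\min_{\gamma\in\mathbb R^n}\ I(\gamma)^2+\frac{\sigma^2}{n}P_n\gamma^2,
\qquad I(\gamma)=\sup_{f\in\mathcal F}P_n(Z\gamma-T)f. \tag{1}
$$

The solution vanishes where $Z_i=0$. We call $I(\gamma)$ the imbalance of $\gamma$.

Hirshberg, Maleki, and Zubizarreta (2019), henceforth HMZ, show in their Theorem 2 that $\hat\psi_{ML}$ is efficient when $\mathcal F$ is the unit ball of a reproducing kernel Hilbert space (RKHS). They require that the space embed in a Sobolev space of order greater than the dimension $d$, or that its kernel be Hölder smooth of order greater than $d$. They also require that $g$ be bounded, that $m$ lie in the space, and that $m$ or $g$ have some further smoothness.

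Many natural outcome models are not Hilbert balls. Examples are Hölder balls, functions of bounded variation, and neural networks with bounded output weights. We therefore ask which classes make (1) efficient. The answer depends on the fat-shattering dimension $D(t)$ of $\mathcal F$, the largest number of points at which its members can take arbitrary values in $[-t,t]$. We show that

1. $\hat\psi_{ML}$ is efficient if $D(t)=o(t^{-2})$, with no further smoothness and with unbounded $g$ (Theorem 2);
2. this condition is necessary for any estimator to be efficient uniformly over designs at every noise level (Theorem 3);
3. the remainder obeys a finite-sample bound, valid for every bounded absolutely convex class (Theorem 4).

### 1.1 Understanding the Estimator

The efficient influence function for $\psi$ is

$$\iota=Tm(X)-\psi+\Gamma\{Y-m(X)\},$$

and the efficiency bound is $V=E\iota^2$ (see Hahn, 1998; Hirshberg and Wager, 2021). The error of the estimator differs from $P_n\iota$ by a bias term and a noise term:

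$$
\hat\psi_{ML}-\psi-P_n\iota=P_n(\hat\gamma-T)m+P_n(\hat\gamma-\Gamma)(Y-m). \tag{2}
$$

For $m$ in the span of $\mathcal F$, efficiency follows if $I(\hat\gamma)=o_p(n^{-1/2})$ and $\hat\gamma$ converges to $\Gamma$ in empirical mean square.

The usual way to bound $I(\hat\gamma)$ is to compare $\hat\gamma$ with $\Gamma$ in (1). HMZ point out that this cannot give negligible bias, since $I(\Gamma)$ is itself at least of order $n^{-1/2}$. They turn instead to a ridge regression formula, which is available only in Hilbert spaces.

We keep the comparison argument and change the comparator. We allow each $\Gamma_i$ to move by a small fraction $\eta$ of its value, and choose the perturbation with the best balance.

**Lemma 1.** *For $\eta\in(0,1]$,*

$$
\min\{I(\gamma):|\gamma_i-\Gamma_i|\le\eta\Gamma_i\text{ for all }i\}
=\Omega(\eta):=\sup_{f\in\mathcal F}P_n\big[(T-\Gamma)f-\eta\Gamma|f|\big].
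$$

*Consequently,*

$$
\frac n{\sigma^2}I(\hat\gamma)^2+P_n\hat\gamma^2\le(1+3\eta)P_n\Gamma^2+\frac n{\sigma^2}\Omega(\eta)^2. \tag{3}
$$

Suppose that $\Omega(\eta)=o_p(n^{-1/2})$ for every $\eta$. Then the right side of (3) can be brought arbitrarily close to $E\Gamma^2$. But weights that balance a dense set of functions must have mean square at least $E\Gamma^2-o_p(1)$. This forces $nI(\hat\gamma)^2$ to zero. Our main task is therefore to bound $\Omega(\eta)$. It can be $o_p(n^{-1/2})$ even when $\sqrt n\,I(\Gamma)$ diverges.

### 1.2 Related Work

Minimax linear estimation over convex classes was developed in fixed design by Donoho (1994), among others. Armstrong and Kolesár (2021) apply it to treatment effects, with confidence intervals that allow for the worst-case bias. In random design, Kallus (2020) and Wong and Chan (2018) obtain root-$n$ rates by comparison with the inverse probability weights.

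The closest efficiency results are those of HMZ and of Hirshberg and Wager (2021). We refer to the January 2019 version of HMZ. To our knowledge, its later revision relaxes the conditions but remains within the RKHS setting. Hirshberg and Wager allow general classes and general linear functionals. Their efficiency theorem assumes Donsker conditions and augments the weights with a consistent regression estimate. For the retargeted mean we need neither. Our short treatment of the Donsker case uses a localization argument of the kind found in their paper.

Other analyses of kernel plug-in and balancing estimators rely on Hilbert structure (Bruns-Smith et al., 2023; Tuo and Zou, 2024). Mou et al. (2023) prove local minimax lower bounds for general convex symmetric classes, and match them for RKHS balls. Results for least squares sieves rely on approximation by linear spaces (Newey and Robins, 2018; Han and Ding, 2026). Those results can use smoothness of $g$ to compensate for roughness of $m$, whereas we assume no smoothness of $g$.

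Our tools come from learning theory. The counting argument in Lemma 7 is due to Alon, Hanneke, Holzman, and Moran (2021). Comparing level sets across a margin is familiar from Bartlett (1998), and integrating relative deviation bounds over levels from Vapnik (1998). Our lower bound couples random signs in the regression function and the design, following Robins and Ritov (1997) and Robins et al. (2009). Mou, Wainwright, and Bartlett (2022) use shattering dimensions in lower bounds for the problem with known propensity score.

## 2 Background Information on the Fat-Shattering Dimension

Throughout, $\mathcal F$ is an absolutely convex class of measurable functions from a measurable space $\mathcal X$ to $[-1,1]$. The bound $1$ is a normalization, since rescaling $\mathcal F$ amounts to changing $\sigma$. For measurability, we assume that $\mathcal F$ has a countable subset of which every member of $\mathcal F$ is a pointwise limit. The gauge $\|f\|_{\mathcal F}=\inf\{r>0:f\in r\mathcal F\}$ is finite exactly on the span of $\mathcal F$.

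Points $x_1,\dots,x_N$ are *$t$-shattered* if for every $e\in\{\pm1\}^N$ some $f_e\in\mathcal F$ has $e_jf_e(x_j)\ge t$ for all $j$. Let $D(t)$ be the supremum of such $N$, and set

$$\Lambda=\limsup_{t\downarrow0}\ t^2D(t)\in[0,\infty].$$

The function $D$ is nonincreasing. For absolutely convex classes it is the fat-shattering dimension of Kearns and Schapire (1994).

On a $t$-shattered set, $\mathcal F$ interpolates every $y\in[-t,t]^N$. Otherwise $y$ would lie outside the convex hull of the vectors $(f_e(x_j))_j$, so some $u$ would satisfy $\sum_ju_j\{f_e(x_j)-y_j\}<0$ for all $e$. Taking $e_j$ to be the sign of $u_j$ gives a contradiction.

For comparison, Rudelson and Vershynin (2006) show that $\int_0^1\sqrt{D(t)}\,dt<\infty$ implies the uniform Donsker property. The condition $\Lambda=0$ is weaker than their integral condition, and it does not imply the Donsker property (Remark 1).

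## 3 Main Results

We first state the asymptotic results, and then the finite-sample bound behind them.

**Setting.** The triples $(X_i,W_i,Y_i)$ are iid from a law $P$ that satisfies Assumption 1, with $EZ>0$ and $ET>0$. The variance function $v(x)=\operatorname{var}(Y\mid X=x,Z=1)$ is bounded, and $\|m\|_{\mathcal F}<\infty$.

**Complexity assumptions.** Either of the following suffices. The first restricts the class without reference to $P$. The second asks only for a second moment of the weights.

**Assumption 3.** $\Lambda=0$, and $E\Gamma^q<\infty$ for some $q>2$.

**Assumption 4.** $E\Gamma^2<\infty$, the class $\{(T-\Gamma)f:f\in\mathcal F\}$ is $P$-Donsker, and $\sup_{f\in\mathcal F}\big|P_n\Gamma|f|-E\Gamma|f|\big|\to_p0$.

**Theorem 2.** *Suppose the span of $\mathcal F$ is dense in $L_2(P_Z)$ and Assumption 3 or 4 holds. For every fixed $\sigma>0$,*

$$
I(\hat\gamma)=o_p(n^{-1/2}),\qquad P_n(\hat\gamma-\Gamma)^2=o_p(1),\qquad
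\hat\psi_{ML}-\psi=P_n\iota+o_p(n^{-1/2}).
$$

*Hence $\hat\psi_{ML}$ is semiparametrically efficient for $\psi$. The ratio $\hat\psi^c_{ML}=\hat\psi_{ML}/P_nT$ is efficient for $\psi^c$, with*

$$
\hat\psi^c_{ML}-\psi^c=p_T^{-1}P_n\big[T(m-\psi^c)+\Gamma(Y-m)\big]+o_p(n^{-1/2}). \tag{4}
$$

The centering in (4) is $T\psi^c$, where equation (12) of HMZ has $\psi$. The difference accounts for the randomness of $P_nT$.

To see what $\Lambda$ characterizes, we let the design vary. Fix $q\in(2,\infty]$ and $G\ge3$. For $\tau>0$, let $\mathcal P_\tau$ consist of all laws in our setting with

$$m\in\mathcal F,\qquad v\equiv\tau^2,\qquad \|\Gamma\|_{L_q(P)}\le G.$$

Define the excess risk of a sequence of estimators $\check\psi$ by

$$
\mathcal E_\tau(\check\psi)=\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_\tau}\big\{nE_P(\check\psi-\psi)^2-V(P)\big\}.
$$

We call $\check\psi$ *uniformly efficient* at noise level $\tau$ if $\mathcal E_\tau(\check\psi)\le0$. Since $V$ is bounded on $\mathcal P_\tau$, uniform root-$n$ consistency in mean square is the statement $\mathcal E_\tau(\check\psi)<\infty$.

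**Theorem 3.**

*(a) Suppose $\Lambda=0$. There is a sequence $\sigma_n\to0$, depending only on $\mathcal F$ and $q$, such that the estimator with $\sigma=\sigma_n$ satisfies, for every $\tau>0$,*

$$\sup_{\mathcal P_\tau}nE\,I(\hat\gamma)^2\to0\qquad\text{and}\qquad\mathcal E_\tau(\hat\psi_{ML})\le0.$$

*With the fixed choice $\sigma=\tau$, the corresponding bound holds for the sample-average estimand:*

$$\limsup_n\ \sup_{\mathcal P_\tau}\big\{nE(\hat\psi_{ML}-P_nTm)^2-\tau^2E\Gamma^2\big\}\le0.$$

*(b) If $\Lambda<\infty$, then $\mathcal E_\tau(\hat\psi_{ML})<\infty$ for all fixed $\sigma,\tau>0$.*

*(c) Suppose $\Lambda>0$, and let $T=1$ or $T=1\{W=1\}$. Every sequence of estimators, linear or not, satisfies*

$$\mathcal E_\tau(\check\psi)\ge\frac{\tau\sqrt\Lambda}{12}-\frac{5\tau^2}{2}.$$

The bound in (c) is positive when $\tau<\sqrt\Lambda/30$ and infinite when $\Lambda=\infty$. For the two standard targets, this gives a complete classification.

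| | Uniformly root-$n$ consistent | Uniformly efficient at every noise level |
|---|---|---|
| $\Lambda=0$ | $\hat\psi_{ML}$ | $\hat\psi_{ML}$ |
| $0<\Lambda<\infty$ | $\hat\psi_{ML}$ | no estimator |
| $\Lambda=\infty$ | no estimator | no estimator |

The finite-sample bound is stated in terms of an integral of $D$. Let $\varphi(x)=\min\{1,x\log^2(e/x)\}$ for $0<x\le1$, and $\varphi(x)=1$ for $1<x\le\infty$. Define

$$
\rho_n=\int_0^1\varphi\Big(\frac{D(t)+1}{n}\Big)^{1-1/q}dt,
\qquad
A_n=\inf_{f\in\operatorname{span}\mathcal F}\Big\{EZ(g-f)^2+\frac{\sigma^2}{n}\|f\|_{\mathcal F}^2\Big\}.
$$

**Theorem 4.** *Let $\|\Gamma\|_{L_q(P)}\le G$, where $q\in(2,\infty]$ and $G\ge1$. Put $\delta_n=n\rho_n^2/\sigma^2$ and $\epsilon_n=CG^2(\delta_n^{1/5}+\delta_n)$, where $C$ is an absolute constant. For all $n$ and $\sigma>0$,*

$$E\Big[\frac n{\sigma^2}I(\hat\gamma)^2+P_n\hat\gamma^2\Big]\le E\Gamma^2+\epsilon_n, \tag{5}$$

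$$E\Big[\frac n{\sigma^2}I(\hat\gamma)^2+P_n(\hat\gamma-\Gamma)^2\Big]\le4A_n+2\epsilon_n, \tag{6}$$

$$nE(\hat\psi_{ML}-\psi-P_n\iota)^2\le\max\{\sigma^2\|m\|_{\mathcal F}^2,\|v\|_\infty\}\,(4A_n+2\epsilon_n). \tag{7}$$

*Moreover, $\limsup_n n\rho_n^2\le C_q\Lambda$, where $C_q$ depends only on $q$.*

The next lemma verifies our assumptions in common cases.

**Lemma 5.**

*(i) Let $\mathcal F$ be the unit ball of a separable RKHS whose kernel is measurable and satisfies $K(x,x)\le1$. Then Assumption 4 holds whenever $E\Gamma^2<\infty$. If $K$ is continuous on a compact metric space, then also $\Lambda=0$.*

*(ii) For any $\mathcal F$, we have $D(t)\le8\sup_Q\log N(t/4,\mathcal F,L_2(Q))$, where $N$ is the covering number and $Q$ ranges over finitely supported probability measures.*

Several consequences and limitations deserve comment.

**Remark 1.** Assumption 3 covers classes that are not Donsker. Let $\mathcal X=\{1,2,\dots\}$ and

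$$\mathcal F=\{f:|f(j)|\le a_j\text{ for all }j\},\qquad a_j=j^{-1/2}(\log ej)^{-1/4}.$$

Then $D(t)=\#\{j:a_j\ge t\}=o(t^{-2})$. Let $P(X=j)=p_j\propto j^{-1}(\log ej)^{-3/2}$, let $Z$ be an independent fair coin, and let $T=1$. We have

$$\sqrt n\,I(\Gamma)=\sum_ja_j\big|\sqrt nP_n(2Z-1)1\{X=j\}\big|.$$

The sum of the first $J$ terms converges in law to $\sum_{j\le J}a_j\sqrt{p_j}\,|N_j|$, where the $N_j$ are independent standard normals. Since $\sum_ja_j\sqrt{p_j}=\infty$, the true inverse probability weights have $\sqrt n\,I(\Gamma)\to_p\infty$. By Theorem 2, the minimax weights have $\sqrt n\,I(\hat\gamma)\to_p0$.

**Remark 2.** By Lemma 5(i), Theorem 2 contains the efficiency theorem of HMZ. It dispenses with their two smoothness assumptions on the space, their extra smoothness condition (10), and boundedness of $g$. In particular, it covers Sobolev spaces of every order $s>d/2$, as their Remark 2 anticipates.

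By Lemma 5(ii) and standard entropy bounds (van der Vaart and Wellner, 1996, Sections 2.6 and 2.7), $\Lambda=0$ for Hölder balls on $[0,1]^d$ of order $s>d/2$. The same holds for absolutely convex hulls of bounded VC-subgraph classes. These include, in every dimension, balls of bounded Hardy–Krause variation and one-hidden-layer sigmoid networks of any width with $\ell_1$-bounded output weights. Hölder balls of order exactly $d/2$ have $0<\Lambda<\infty$. For them the estimator is root-$n$ consistent with no logarithmic loss.

**Remark 3.** The proofs use only that $\hat\gamma$ is a function of the design, vanishes where $Z_i=0$, and satisfies (3). The comparator in Lemma 1 is nonnegative. So all our upper bounds remain true when (1) is restricted to nonnegative weights.

**Remark 4.** The necessity in Theorem 3 concerns uniform efficiency. At a single law $P$, Assumption 4 may hold although $\Lambda>0$. We also do not claim that the exponent $1/5$ in Theorem 4 is optimal. For smooth kernels, the higher-order bounds of HMZ can be sharper.

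### 3.1 Proof Sketch

Theorem 4 follows from Lemma 1 and the next bound, which is proved in Appendix C.

**Proposition 6.** *Under the conditions of Theorem 4, for every $\eta\in(0,1]$,*

$$\{E\,\Omega(\eta)^2\}^{1/2}\le1350\,G\rho_n/\eta^2.$$

The idea is to write each $f$ as an integral of indicators of its level sets. At level $t$, we place a set $A$ between $\{f>(1+\alpha)t\}$ and $\{f>t\}$, where $\alpha=\eta/3$. Because of the margin between these two levels, $A$ can be chosen from a small family. The logarithm of its size is of order $D\log^2(en/D)$, where $D=D(\alpha t/2)$.

On any one such set, the target count and the weighted count agree up to a factor $1+\alpha$ and an additive error with an exponential tail. For bounded weights, a union bound therefore costs about $(D/n)\log^2(en/D)$. Without the factor $1+\alpha$, the cost would be the square root of this quantity.

When $D(t)\approx t^{-2}$, integrating the square root over $t$ loses logarithmic factors. The integral of the cost itself is dominated by $t\approx n^{-1/2}$. At that scale $D\approx n$, so $\log(en/D)$ is bounded. This is why the upper and lower bounds meet exactly.

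## A Duality, Kernels, and Entropy

**Proof of Lemma 1.** The feasible weights are $\gamma_i=\Gamma_i(1+u_i)$ with $u\in[-\eta,\eta]^n$. Since $\mathcal F$ is symmetric,

$$I(\gamma)=\sup_{f\in\mathcal F}P_n(T-\Gamma-\Gamma u)f.$$

The expression is affine in $u$ and linear in the vector $(f(X_i))_i$. The first ranges over a compact convex set, and the second over a bounded convex subset of $\mathbb R^n$. The minimax theorem lets us minimize over $u$ first, which gives $\Omega(\eta)$.

Now compare the objective (1) at $\hat\gamma$ with its value at the minimizing $\gamma$. Since $P_n\gamma^2\le(1+\eta)^2P_n\Gamma^2\le(1+3\eta)P_n\Gamma^2$, we obtain (3). ∎

**Proof of Lemma 5.** (i) The random element $(T-\Gamma)K_X$ of the RKHS has mean zero and a finite second moment, so it obeys the central limit theorem. The map $h\mapsto(\langle h,f\rangle)_{f\in\mathcal F}$ is an isometry into $\ell^\infty(\mathcal F)$. This gives the Donsker property. With independent random signs $e_i$, symmetrization and contraction give

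$$E\sup_{f\in\mathcal F}\big|P_n\Gamma|f|-E\Gamma|f|\big|\le4E\|P_ne\Gamma K_X\|\le4(E\Gamma^2/n)^{1/2}.$$

So Assumption 4 holds.

Now let $K$ be continuous on a compact metric space. Given $\delta>0$, partition $\mathcal X$ into $k<\infty$ cells within which $\|K_x-K_{x'}\|\le\delta$. A $t$-shattered set of size $N$ contains $r\ge(N-k)/2$ disjoint pairs $(x_l,x_l')$, each lying in a single cell. For every choice of signs, shattering gives

$$2tr\le\Big\|\sum_{l\le r}e_l(K_{x_l}-K_{x_l'})\Big\|.$$

The mean of the right side over random signs is at most $\delta\sqrt r$. Hence $N\le k+\delta^2/(2t^2)$ and $\Lambda\le\delta^2/2$. Let $\delta\to0$.

(ii) Let $Q$ be uniform on a $t$-shattered set of size $N$. By the Gilbert–Varshamov bound, there are at least $\exp(N/8)$ sign vectors with pairwise Hamming distance at least $N/4$. The corresponding functions $f_e$ are at least $t$ apart in $L_2(Q)$. No ball of radius $t/4$ contains two of them. ∎

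## B Asymptotics

We first record a consequence of (3). Fix $f\in\operatorname{span}\mathcal F$. Since $\hat\gamma=Z\hat\gamma$ and $\Gamma=Z\Gamma$, expanding squares gives

$$
P_n\Gamma^2-P_n\hat\gamma^2=P_nZ(g-f)^2-P_n(\hat\gamma-Zf)^2+2P_n(\Gamma-T)f-2P_n(\hat\gamma-T)f.
$$

The last term is at most

$$2\|f\|_{\mathcal F}I(\hat\gamma)\le\frac n{2\sigma^2}I(\hat\gamma)^2+\frac{2\sigma^2}n\|f\|_{\mathcal F}^2.$$

Substituting into (3), we get

$$
\begin{aligned}
\frac n{2\sigma^2}I(\hat\gamma)^2+P_n(\hat\gamma-Zf)^2
\le{}&3\eta P_n\Gamma^2+\frac n{\sigma^2}\Omega(\eta)^2+P_nZ(g-f)^2\\
&+2P_n(\Gamma-T)f+\frac{2\sigma^2}n\|f\|_{\mathcal F}^2.
\end{aligned} \tag{8}
$$

We will also use

$$P_n(\hat\gamma-\Gamma)^2\le2P_n(\hat\gamma-Zf)^2+2P_nZ(g-f)^2. \tag{9}$$

**Proof of Theorem 2.** We claim that $\Omega(\eta)=o_p(n^{-1/2})$ for each fixed $\eta$. Under Assumption 3, this follows from Proposition 6 and the last statement of Theorem 4.

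Under Assumption 4, note that $\Omega(\eta)\ge0$ because $0\in\mathcal F$. The supremum defining it may therefore be restricted to

$$\mathcal F_n=\{f\in\mathcal F:\eta P_n\Gamma|f|\le I(\Gamma)\}.$$

The Donsker property gives $I(\Gamma)=O_p(n^{-1/2})$. The uniform law of large numbers in Assumption 4 then gives $\sup_{f\in\mathcal F_n}E\Gamma|f|\to_p0$, where the expectation treats $f$ as fixed. For any $B>0$ and $f\in\mathcal F$,

$$E(T-\Gamma)^2f^2\le E(T+\Gamma^2)|f|\le(1+B)E\Gamma|f|+E\Gamma^21\{\Gamma>B\}.$$

Hence $\sup_{f\in\mathcal F_n}E(T-\Gamma)^2f^2\to_p0$. Asymptotic equicontinuity of the Donsker class yields $\sup_{f\in\mathcal F_n}|P_n(T-\Gamma)f|=o_p(n^{-1/2})$. This proves the claim.

For fixed $\eta$ and $f$, the right side of (8) thus converges in probability to $3\eta E\Gamma^2+EZ(g-f)^2$. Because the span of $\mathcal F$ is dense, this limit can be made arbitrarily small. Together with (9), this proves the first two assertions.

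In (2), the bias term is at most $\|m\|_{\mathcal F}I(\hat\gamma)$ in absolute value. Given the design, the noise term has mean zero and variance at most $\|v\|_\infty P_n(\hat\gamma-\Gamma)^2/n$. Both terms are therefore $o_p(n^{-1/2})$. Finally, (4) follows from the identity

$$\hat\psi^c_{ML}-\psi^c=\frac{\hat\psi_{ML}-\psi^cP_nT}{P_nT}.\qquad∎$$

**Proof of Theorem 3(a) and (b).** Write

$$\hat\psi_{ML}-\psi=(P_nTm-\psi)+P_n(\hat\gamma-T)m+P_n\hat\gamma(Y-m).$$

The last term has mean zero given the design, so it is orthogonal to the other two. Put $b_n=nE\,I(\hat\gamma)^2$. On $\mathcal P_\tau$ we have $\operatorname{var}(Tm)\le1$ and $V=\operatorname{var}(Tm)+\tau^2E\Gamma^2$. By Cauchy–Schwarz and (5),

$$
nE(\hat\psi_{ML}-\psi)^2-V\le2\sqrt{b_n}+b_n+\tau^2\epsilon_n,
\qquad b_n\le\sigma^2(G^2+\epsilon_n).
$$

The quantity $\epsilon_n$ does not depend on $P$.

If $\Lambda<\infty$ and $\sigma$ is fixed, then $\epsilon_n$ is bounded. This proves (b).

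If $\Lambda=0$, take $\sigma_n^2=\sqrt n\,\rho_n$. Then $\delta_n=\sigma_n^2\to0$, so $\epsilon_n\to0$ and $b_n\to0$ uniformly. This proves the first part of (a). For $\sigma=\tau$, inequality (5) gives

$$nE(\hat\psi_{ML}-P_nTm)^2\le b_n+\tau^2EP_n\hat\gamma^2\le\tau^2(E\Gamma^2+\epsilon_n),$$

and again $\epsilon_n\to0$. ∎

## C Proof of Theorem 4

### C.1 Counting level sets

The following lemma applies the disambiguation argument of Alon et al. (2021). We include the proof because we need the logarithms to involve $n/D$ rather than $n$.

**Lemma 7.** *Fix $x_1,\dots,x_n\in\mathcal X$ and $t,\alpha>0$. There is a family $\mathcal A$ of subsets of $\{1,\dots,n\}$ with*

$$\log|\mathcal A|\le2n\,\varphi\Big(\frac{D(\alpha t/2)+1}{n}\Big)$$

*such that for each $f\in\mathcal F$, some $A\in\mathcal A$ satisfies*

$$\{i:f(x_i)>(1+\alpha)t\}\subseteq A\subseteq\{i:f(x_i)>t\}.$$

*Proof.* Associate with $f$ the pattern $h\in\{0,1,*\}^n$ that has $h_i=1$ if $f(x_i)>(1+\alpha)t$, has $h_i=0$ if $f(x_i)\le t$, and has $h_i=*$ otherwise. Let $H$ be the set of these patterns.

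Say that $H'\subseteq H$ shatters an index set $S$ if every element of $\{0,1\}^S$ is the restriction of a member of $H'$. Let $s(H')$ be the number of sets it shatters. A nonempty $H'$ shatters the empty set, so $s(H')\ge1$.

Suppose $H$ shatters $S$. Given a labeling of $S$, take $f,f'\in\mathcal F$ that realize it and its opposite. Then $(f-f')/2\in\mathcal F$ exceeds $\alpha t/2$ where the label is $1$, and is below $-\alpha t/2$ where the label is $0$. Hence $|S|\le D(\alpha t/2)$. With $r=\min\{D(\alpha t/2)+1,n\}$, it follows that

$$s(H)\le(en/r)^r.$$

For $y\in\{0,1\}$, write $H'_{i,y}=\{h\in H':h_i=y\}$. Then

$$s(H')\ge s(H'_{i,0})+s(H'_{i,1}). \tag{10}$$

Indeed, a set $S$ shattered by either subclass omits $i$ and is shattered by $H'$. If both subclasses shatter $S$, then $H'$ also shatters $S\cup\{i\}$.

We now turn each $h\in H$ into a binary vector. Start with $H'=H$. For $i=1,\dots,n$, guess the value $y\in\{0,1\}$ that maximizes $s(H'_{i,y})$, breaking ties toward $0$.

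- If $h_i=1-y$, record a mistake, output $1-y$, and replace $H'$ by $H'_{i,1-y}$.
- Otherwise, output $y$ and leave $H'$ unchanged.

The output agrees with $h$ wherever $h_i\ne*$. So the set $A$ on which it equals $1$ has the required inclusions. Let $\mathcal A$ be the family of these sets.

The pattern $h$ always remains in $H'$, and by (10) each mistake at least halves $s(H')$. There are therefore at most $k=\lfloor r\log_2(en/r)\rfloor$ mistakes, where $k\ge r$. The positions of the mistakes determine the output. Thus

$$|\mathcal A|\le\sum_{j\le k}\binom nj\le\min\{2^n,(en/r)^k\}.$$

Taking logarithms gives $\log|\mathcal A|\le2n\varphi(r/n)$, which is the stated bound. ∎

### C.2 Proof of Proposition 6

Let $\alpha=\eta/3$. Suprema in this proof are taken over the countable pointwise dense subset of $\mathcal F$, enlarged to be symmetric and to contain $0$. This leaves $\Omega(\eta)$ unchanged.

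*Step 1: reduction to level sets.* Write $f_i=f(X_i)$. For $t\in(0,1)$, let $R_t\ge0$ be the larger of

$$\sup_f\sum_i\big[T_i1\{f_i>(1+\alpha)t\}-(1+\alpha)\Gamma_i1\{f_i>t\}\big]$$

and the same quantity with $T$ and $\Gamma$ interchanged. Put $R=\int_0^1R_t\,dt$.

Integrate the first of these bounds for $f$, and the second for $-f$. Since $|f|\le1$, we get

$$
\sum_iT_if_i^+\le(1+\alpha)^2\sum_i\Gamma_if_i^++(1+\alpha)R,
$$

$$
\sum_iT_if_i^-\ge(1+\alpha)^{-2}\sum_i\Gamma_if_i^--(1+\alpha)^{-1}R.
$$

Subtracting gives $\sum_i(T_i-\Gamma_i)f_i\le3\alpha\sum_i\Gamma_i|f_i|+3R$. Therefore

$$0\le\Omega(\eta)\le3R/n. \tag{11}$$

*Step 2: truncation at a fixed level.* Fix $t$, and put

$$y=\varphi\Big(\frac{D(\alpha t/2)+1}{n}\Big)\in[1/n,1],\qquad B=Gy^{-1/q}\ge1.$$

Given $X_1,\dots,X_n$, let $\mathcal A$ be the family from Lemma 7. Define

$$\xi_i=T_i-(1+\alpha)\Gamma_i,\qquad \xi_i'=\Gamma_i-(1+\alpha)T_i.$$

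Since $T$ and $\Gamma$ are nonnegative, the inclusions in Lemma 7 give $R_t\le M+U$, where

$$
M=\max_{A\in\mathcal A}\ \max_{\zeta\in\{\xi,\xi'\}}\Big(\sum_{i\in A:\ g(X_i)\le B}\zeta_i\Big)^+,
\qquad
U=\sum_i(T_i+\Gamma_i)1\{g(X_i)>B\}.
$$

*Step 3: the bounded part.* Condition on the covariates. The units remain independent. Let $\pi_i=E[T_i\mid X_i]=E[\Gamma_i\mid X_i]$. If $g(X_i)\le B$, then either choice of $\zeta$ satisfies

$$\zeta_i\le B,\qquad E[\zeta_i\mid X_i]=-\alpha\pi_i,\qquad E[\zeta_i^2\mid X_i]\le5B\pi_i.$$

Take $\theta=\alpha/(5B)$. Since $e^x\le1+x+x^2$ for $x\le1$,

$$E[e^{\theta\zeta_i}\mid X_i]\le1-\theta\alpha\pi_i+5\theta^2B\pi_i=1.$$

By Markov's inequality and a union bound, for $u>0$,

$$P(M>u\mid X_1,\dots,X_n)\le2|\mathcal A|e^{-\theta u}\le2e^{2ny-\theta u}.$$

So $\theta M$ is stochastically dominated by $2ny+\log2$ plus a standard exponential variable. Using $ny\ge1$,

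$$(EM^2)^{1/2}\le\frac{2ny+\log2+\sqrt2}{\theta}\le\frac{21nBy}{\alpha}.$$

*Step 4: the tail.* If $q=\infty$, then $U=0$ almost surely. Otherwise $G^q=B^qy$, and

$$EU=2nE\Gamma1\{\Gamma>B\}\le2nG^qB^{1-q}=2nBy.$$

Since $B\ge1$ and $ny\ge1$,

$$\operatorname{var}U\le2nE(\Gamma+\Gamma^2)1\{\Gamma>B\}\le4nG^qB^{2-q}=4nB^2y\le4(nBy)^2.$$

Hence $(EU^2)^{1/2}\le4nBy$.

*Step 5: integration.* Steps 2–4 give

$$(ER_t^2)^{1/2}\le\frac{25nG}{\alpha}\,\varphi\Big(\frac{D(\alpha t/2)+1}{n}\Big)^{1-1/q}.$$

By Minkowski's inequality and the substitution $u=\alpha t/2$, we obtain $(ER^2)^{1/2}\le50nG\rho_n/\alpha^2$. Combining this with (11) and $\alpha=\eta/3$ proves the proposition. ∎

### C.3 Completing the proof of Theorem 4

Take $\eta=\min\{1,\delta_n^{1/5}\}$. We have $E\Gamma^2\le G^2$, so Proposition 6 gives

$$3\eta E\Gamma^2+\frac n{\sigma^2}E\,\Omega(\eta)^2\le G^2\big(3\eta+1350^2\delta_n\eta^{-4}\big)\le\epsilon_n$$

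for a suitable absolute constant $C$. Taking expectations in (3) proves (5).

Next take expectations in (8), using $E(\Gamma-T)f=0$. Multiply by two and apply (9). The left side of (6) is then at most

$$2\epsilon_n+4EZ(g-f)^2+\frac{4\sigma^2}n\|f\|_{\mathcal F}^2.$$

Taking the infimum over $f$ proves (6).

The two terms in (2) are orthogonal, so

$$nE(\hat\psi_{ML}-\psi-P_n\iota)^2\le\|m\|_{\mathcal F}^2\,nE\,I(\hat\gamma)^2+\|v\|_\infty EP_n(\hat\gamma-\Gamma)^2.$$

Thus (7) follows from (6).

It remains to bound $\rho_n$, and we may assume $\Lambda<\infty$. Since $q>2$, we can fix $\beta\in(1/2,1-1/q)$ depending only on $q$. Then $\varphi(x)^{1-1/q}\le c_q\min\{1,x^\beta\}$ for some constant $c_q$.

For any $\Lambda'>\Lambda$, there is $t_0>0$ such that $D(t)+1\le\Lambda'/t^2$ whenever $t\le t_0$. Because $D$ is nonincreasing,

$$
\rho_n\le c_q\int_0^\infty\min\Big\{1,\Big(\frac{\Lambda'}{nt^2}\Big)^\beta\Big\}dt+c_q\Big(\frac{\Lambda'}{nt_0^2}\Big)^\beta
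=\frac{2\beta c_q}{2\beta-1}\sqrt{\frac{\Lambda'}n}+o(n^{-1/2}).
$$

Let $n\to\infty$, and then let $\Lambda'\downarrow\Lambda$. ∎

## D Proof of the Lower Bound in Theorem 3(c)

*The family of laws.* Fix a $t$-shattered set of $2k$ points, and label them $x_{j,s}$ with $1\le j\le k$ and $s\in\{\pm1\}$. For $e\in\{\pm1\}^k$ and $b\in\{\pm1\}$, the interpolation property in Section 2 gives $m\in\mathcal F$ with

$$m(x_{j,s})=b\,t\,e_js.$$

Define $P_{e,b}$ as follows. Draw $J$ uniformly from $\{1,\dots,k\}$, and draw $W$ independently and uniformly from $\{0,1\}$.

- If $W=0$, draw an independent uniform sign $S$, set $X=x_{J,S}$, and draw $Y\sim N(m(X),\tau^2)$.
- If $W=1$, set $X=x_{J,e_J}$ and $Y=0$.

Given $W=0$, the weight $g(X)$ is uniform on $\{1,3\}$ when $T=1$, and uniform on $\{0,2\}$ when $T=1\{W=1\}$. In both cases,

$$P_{e,b}\in\mathcal P_\tau,\qquad \psi=bt/2,\qquad V\le t^2+\tfrac52\tau^2.$$

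*The two mixtures are close.* Let $Q_b$ be the average of $P_{e,b}^{\,n}$ over uniform $e$. The design $(X_i,W_i)_{i\le n}$ has the same law under $Q_1$ and $Q_{-1}$.

Call the index $j$ *exposed* if some unit has $J=j$ and $W=1$. The design determines $e_j$ for each exposed $j$. Given the design, the remaining signs are independent and uniform, and outcomes with different indices $j$ are independent.

For an unexposed $j$, the sign $be_j$ is uniform, so the conditional law of its outcomes does not depend on $b$. Each unit with $W=0$ and an exposed index contributes $2t^2/\tau^2$ to the conditional Kullback–Leibler divergence. The expected number of such units is at most $n^2/(4k)$. Therefore

$$\mathrm{KL}(Q_1,Q_{-1})\le\frac{n^2t^2}{2k\tau^2}.$$

Take $n=\lfloor\tau\sqrt k/t\rfloor$. The divergence is then at most $1/2$, and Pinsker's inequality gives $\mathrm{TV}(Q_1,Q_{-1})\le1/2$.

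*The risk bound.* For every real $a$, we have $(a-t/2)^2+(a+t/2)^2\ge t^2/2$. Hence every estimator satisfies

$$
\max_{e,b}E_{P_{e,b}}(\check\psi-\psi)^2\ge\frac12\sum_{b=\pm1}E_{Q_b}(\check\psi-bt/2)^2
\ge\frac{t^2}4\{1-\mathrm{TV}(Q_1,Q_{-1})\}\ge\frac{t^2}8.
$$

At this sample size, it follows that

$$\sup_{\mathcal P_\tau}\big\{nE(\check\psi-\psi)^2-V\big\}\ge\frac{nt^2}8-t^2-\frac52\tau^2.$$

Finally, since $\Lambda>0$, we can choose $t_l\to0$ and integers $k_l\ge1$ with $2k_l\le D(t_l)$ and $2k_lt_l^2\to\Lambda$. The corresponding sample sizes $n_l$ tend to infinity, and

$$\frac{n_lt_l^2}8\to\frac{\tau\sqrt\Lambda}{8\sqrt2}\ge\frac{\tau\sqrt\Lambda}{12}.$$

This proves (c), including the case $\Lambda=\infty$. ∎
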